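\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\eps}{\varepsilon}

\title{How often must agents surface? Tight worst-case bounds on the total number of cloud accesses for consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many times a team of agents must contact a cloud server to reach consensus, when no agent can listen or be woken between its own contacts. We assume noiseless single integrators on a connected undirected graph, a common clock, private randomness, and cloud records of unrestricted size. For $N$ agents and diameter $D\ge2$, we give a self-triggered algorithm that knows nothing about the graph and reaches the exact average in finite time with an expected total of $O(N\log D)$ contacts. For every $N$ and $D$ this order is optimal in the worst case, among algorithms that leave a team already in agreement at rest. If every ball of radius $r\le D$ contains $\Omega(r(\log r)^{1+\delta})$ agents for some $\delta>0$, then the algorithm, tuned to $\delta$, uses only a constant number of contacts per agent on average. This covers square grids and expanders. The condition is nearly sharp, since growth of order $r\cdot o(\log r)$ does not suffice.
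\end{abstract}

\section{Introduction}

This paper concerns agents that coordinate by leaving messages for one another on a server. The standard example is a group of submarines. A submarine can reach the server only from the surface, and before it dives it must decide when to come up again. Nothing that happens in the meantime can change this decision.

Surfacing is expensive, so algorithms for this setting are compared by the total number of surfacings they use. We ask how small this number can be. If the agents knew their places in a spanning tree, a few surfacings each would be enough to sweep all data to the root and back. The difficulty is that agreeing on such a schedule is itself a global coordination problem.

\emph{Literature review:}
Event- and self-triggered consensus is surveyed in~\cite{survey}. Coordination through a cloud is studied in~\cite{adaldo,np,bnp}, and for general linear agents in~\cite{namba}. Our starting point is the work of Bowman, Nowzari and Pappas~\cite{bnp}. They use promises about future inputs to obtain asymptotic consensus without global parameters, exclude Zeno behavior with a dwell time, and evaluate the total number of surfacings by simulation. Sawant et al.~\cite{sawant} minimize the number of updates when each local disagreement must be kept within a tolerance against worst-case neighbor inputs. These works do not determine how the necessary communication scales with the network.

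The closest quantitative results come from the sleeping model of distributed computing~\cite{cgp}, in which neighbors communicate only when both are awake. There, broadcast and spanning tree construction can be done with $O(\log N)$ awake rounds per node, and on paths and rings some node needs $\Omega(\log N)$~\cite{chang,bm,amp}. These algorithms can be run through a cloud, giving a total of $O(N\log N)$ surfacings. For the average over nodes, an $\Omega(\log N)$ lower bound is known for deterministic leader election on rings~\cite{bm}; see~\cite{dpr} for a recent account. Constant averages are known for local problems such as maximal independent set~\cite{cgp,gp}. We know of no earlier sublogarithmic average for a global problem such as leader election on square grids or bounded-degree expanders.

We borrow several tools: sweeps along trees~\cite{chang,bm}, clustering by exponential shifts~\cite{mpx}, ball growing and the spanners it produces~\cite{awerbuch,ps}, and the use of a random sample of edges to filter the others~\cite{kkt}. Allowing a small exceptional set in a spanner is in the spirit of~\cite{cdg}. Our lower bound develops the blocking argument of Chang et al.~\cite{chang}.

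\emph{Statement of contributions:}
We work with noiseless agents on a connected undirected graph, a common clock, private randomness, and records of unrestricted size. The cost is the expected total number of surfacings. Our first result is that the optimal worst-case cost of consensus for $N$ agents and diameter $D\ge2$ is $\Theta(N\log D)$. The algorithm uses no information about the graph and reaches the exact average after finitely many surfacings. The lower bound applies to every algorithm that leaves a team in agreement at rest, even if it is tailored to the graph and only has to reduce the spread of the states by some positive amount.

Our second result is that the logarithm disappears when the network is slightly more than one-dimensional. If all balls of radius $r\le D$ contain $\Omega(r(\log r)^{1+\delta})$ agents, the cost is $O(N)$, with one design parameter chosen according to $\delta$. Growth of order $r\cdot o(\log r)$ is not enough, even on tori. Given an upper bound on $N$, both upper bounds also hold with a unit dwell time and polynomial running time. They then hold as well for the total awake time of any graph problem in the sleeping model with unbounded messages.

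\section{Problem Statement}

Consider $N\ge2$ agents with dynamics $\dot x_i=u_i$, $x_i\in\mathbb{R}$, on a connected undirected graph $\GG$ with diameter $D$, Laplacian $L$ and neighbor sets $\NN_i$. As in~\cite{bnp}, the derivative of $V=\frac12x^TLx$ is the sum of the contributions
\[
\dot V_i=\dot x_i\sum_{j\in\NN_i}(x_i-x_j).
\]
We write $|H|$ for the number of edges of a graph $H$ and $\log$ for the base-two logarithm. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Cloud communication model}

The cloud holds one record per agent and does no computation. When agent $i$ surfaces at time $t$, it downloads the unordered collection of its neighbors' records as they stood just before $t$. It then overwrites its own record, and chooses its next surfacing time (possibly $\infty$) and its control until then. All of this is instantaneous.

The agents share a clock and run the same measurable rule. Initially agent $i$ knows only $x_i(0)$ and a private seed, from which it chooses its first surfacing time and its control until then. The seeds are independent and uniform on $[0,1]$. They supply almost surely distinct labels and fresh randomness for every random choice. We write $N_S(t)$ for the number of surfacings by all agents in $[0,t]$.

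\begin{remark}
{\rm The cloud of~\cite{bnp} may store any finite amount of data, although the algorithm there uses only six numbers per agent. We use this freedom fully: a record is any finite list of reals, and ours may describe the whole network. We also add randomness and place no limit on computation.}
\end{remark}

An algorithm is \emph{admissible} if, almost surely, $N_S(t)$ is finite for all finite $t$, and no agent moves when all initial states are equal. The second condition excludes rules such as driving every agent to the origin.

\begin{problem}
Find an admissible algorithm that brings all agents to $\bar x=\frac1N\sum_ix_i(0)$ with $\E N_S(\infty)$ as small as possible, and determine how this number depends on $\GG$.
\end{problem}

\section{Distributed Schedule Design}

The algorithm maintains a shrinking connected subgraph, the backbone, whose agents jointly know all initial states. In each phase the backbone is divided into clusters with very few edges between them. Each cluster then retires the agents it does not need, and these stay submerged until the answer returns. Since they cannot be recalled, the part that is kept must retain short connections for all later phases.

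The savings are governed by the following quantity.

\begin{definition}
Let $\nu(r)$ be the largest number of agents at pairwise distances greater than $r$ in $\GG$. The \emph{thinness} of $\GG$ at scale $r$ is
\[
\theta(r)=r\,(\nu(r)-1)/N .
\]
\end{definition}

Well below the diameter, $\theta(r)$ is of order $1$ on a path and of order $1/r$ on a square grid. On every graph, $\theta(r)=0$ for $r\ge D$.

\subsection{Slots and clusters}

Fix a strictly increasing map $\varphi:\mathbb{Z}\to(0,1)$. Any time interval, or \emph{window}, can be divided into subwindows indexed by $k\in\mathbb{Z}$ by rescaling the intervals $(\varphi(k),\varphi(k+1))$. Repeating this gives each step of our algorithm a window inside $(0,1)$ that depends only on the indices naming the step. In particular, a loop or recursion of unknown length ends before a time known to everyone.

An undivided window is a \emph{slot}. An agent \emph{attends} a slot by surfacing at its two trisection points, first to upload everything it knows and then to download. Neighbors attending the same slot thus exchange all their knowledge. The \emph{cost} of a procedure is its number of attendances. In each procedure below, an agent can name its next slot from what it already knows.

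A rooted tree known to its vertices can \emph{pool}. For every $k\ge1$, the vertices of depths $k-1$ and $k$ attend slots $-k$ and $k$ of a window. Information moves to the root in the negative slots and back in the positive ones. Each vertex attends at most four slots and learns everything known in the tree.

A \emph{hosted graph} is a graph whose vertices are labeled processes run by agents. Each vertex knows its incident edges, and adjacent vertices are run by the same agent or by neighbors. Attendances are counted per vertex.

\begin{definition}
A \emph{clustering} of a hosted graph is a partition of its vertices into connected sets, called clusters, such that each vertex knows its cluster and all edges incident to it. An edge between different clusters is \emph{crossing}, and its ends are \emph{ports}.
\end{definition}

The members of a cluster can compute a common spanning tree, so a cluster can pool. Our main tool halves the number of crossing edges at constant cost per edge, however large the clusters must become for this to be possible.

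\begin{proposition}\label{prop:cluster}
Let $H$ be a hosted graph without isolated vertices, and let $\ell\ge0$ be an integer known to its vertices. At expected cost at most $C(\ell+1)|H|$, they can compute a clustering whose expected number of crossing edges is at most $2^{-\ell}|H|$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cluster}.
\end{proof}

\subsection{Selecting a backbone}

We measure the quality of a backbone by how cheaply it connects small sets of agents.

\begin{definition}
For a connected graph $H$ and $y\ge0$, let $\St_H(y)$ be the least number such that every set of at most $y$ vertices lies in a connected subgraph of $H$ with at most $\St_H(y)$ edges. For the empty graph, set $\St_H=0$.
\end{definition}

The cost in Proposition~\ref{prop:cluster} counts edges, so the first backbone must be sparse even when $\GG$ is not.

\begin{proposition}\label{prop:sparse}
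At expected cost at most $CN$, the agents can select a connected spanning subgraph $H_1$ of $\GG$ such that $\E|H_1|\le CN$ and, for all $y\ge0$ and integers $t\ge1$,
\begin{equation}\label{eq:sparse}
\E\St_{H_1}(y)\le Ct\St_{\GG}(y)+C2^{-t}N .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

Later backbones are chosen inside the clusters.

\begin{proposition}\label{prop:backbone}
Let $H$ be a connected subgraph of $\GG$ with a clustering that has $k\ge1$ crossing edges, and let $r\ge1$, $A\ge2$ be integers. Without communication, each cluster can compute its part of a connected subgraph $H'\subseteq H$ that contains all crossing edges and satisfies
\begin{align}
|H'|&\le CA\big(kr+\St_H(2N/r)\big),\label{eq:size}\\
\St_{H'}(y)&\le Ct\big(\St_H(y)+ry+r\min\{\St_H(y),k\}\big)+CA^{-t}(N+kr)\label{eq:quality}
\end{align}
for all $y\ge0$ and integers $t\ge1$.
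\end{proposition}
\begin{proof}
See Appendix~\ref{app:backbone}.
\end{proof}

One subgraph $H'$ serves all $y$ and $t$. This is what allows agents to be retired without knowing what later phases will need.

\subsection{The complete algorithm}

Once all agents know all initial states, they move without further communication. With $\Delta=\max_i|x_i(0)-\bar x|$, agent $i$ rests outside the time interval $[1,2]$, and within it uses the piecewise constant control for which
\begin{equation}\label{eq:motion}
x_i(t)=\text{the point of }\big[\bar x-(2-t)\Delta,\ \bar x+(2-t)\Delta\big]\text{ nearest to }x_i(0).
\end{equation}
Algorithm~\ref{alg} combines these steps.

\begin{algorithm}[ht]
\caption{Consensus through a shrinking backbone}\label{alg}
{\small
Parameters: integers $b,K\ge2$. Write $r_j=2^{K^j}$.
\begin{algorithmic}[1]
\State select $H_1$ by Proposition~\ref{prop:sparse}
\For{phases $j=1,2,\dots$}
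\State cluster $H_j$ by Proposition~\ref{prop:cluster} with $\ell=bK^j$, and pool in each cluster
\State a cluster without ports leaves the loop
\State otherwise select $H_{j+1}$ by Proposition~\ref{prop:backbone} with $r=r_j$, $A=2^j$
\State agents of $H_j$ outside $H_{j+1}$ dive until return step $j$
\EndFor
\For{return steps $j=\dots,2,1$}
\State pool in each cluster of phase $j$, if that phase took place
\EndFor
\State dive permanently and move according to~\eqref{eq:motion}
\end{algorithmic}}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For each $\eps\in(0,1)$ there are $b$, $K$ and $C_\eps$, depending only on $\eps$, with the following property. For every connected $\GG$ and every $x(0)$, Algorithm~\ref{alg} is admissible. Almost surely, $\dot V_i\le0$ for all $i$ and almost all $t$, and $x_i(t)=\bar x$ for all $i$ and all $t\ge2$. Moreover,
\begin{equation}\label{eq:main}
\E N_S(\infty)\le C_\eps N\Big(1+\sum_{\ell\ge1}\min\big\{1,\ \ell^{\eps}\,\theta(2^\ell)^{1-\eps}\big\}\Big).
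\end{equation}
\end{theorem}

\begin{proof}
Let $k_j$ be the number of crossing edges in phase $j$. For phases that do not take place, let $H_j$ be empty and $k_j=0$. Let $M=CN\ge N$ bound $\E|H_1|$. The backbones are nested, so
\begin{equation}\label{eq:kj}
\E|H_j|\le M,\qquad \E k_j\le Mr_j^{-b}.
\end{equation}

\emph{Correctness.} By~\eqref{eq:kj}, almost surely some phase has $k_j=0$. Since $H_j$ is connected, either all of its clusters have ports or there is just one cluster. All ports belong to $H_{j+1}$, so by induction the agents of each backbone jointly know all labels and initial states. The single cluster of the last phase therefore learns them all. The return steps pass this knowledge through the ports to all of $H_1$, which spans $\GG$, before time $1$.

Under~\eqref{eq:motion}, a moving agent is at an end of an interval containing all states, and it moves inward. Hence $\dot V_i\le0$. At time $2$ the interval is $\{\bar x\}$, and if $\Delta=0$ nobody moves. It remains to prove~\eqref{eq:main}, which also shows that the number of surfacings is almost surely finite.

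\emph{Size of the backbones.} Set $b=1+\lceil6/\eps\rceil$ and, for now, let $K\ge2$ be arbitrary. Fix $J\ge1$ and an integer $1\le\rho\le r_J^{1/2}$, and put
\[
y=\frac{2N}{r_J},\quad \xi=\min\{1,\theta(\rho)+r_J^{-1/2}\},\quad a=\log\frac1\xi,\quad z_j=\xi+\frac{\E\St_{H_j}(y)}{M}.
\]
A maximal set of agents at pairwise distances greater than $\rho$ has at most $\nu(\rho)$ members, and every agent is within distance $\rho$ of it. It can therefore be connected by at most $\nu(\rho)-1$ paths of length at most $2\rho+1$. Consequently
\[
\St_\GG(y)\le\min\{N,\ (2\rho+1)(\nu(\rho)-1)+\rho y\}\le3\xi N,
\]
and~\eqref{eq:sparse} with $t=1+\lfloor a\rfloor$ gives $z_1\le C(1+a)\xi$.

For $j<J$ apply~\eqref{eq:quality} with $t=1+\lfloor a/j\rfloor$. We have $2^{-jt}\le\xi$ and $r_jy\le2Nr_J^{-1/2}\le2M\xi$. Taking expectations and using~\eqref{eq:kj},
\[
z_{j+1}\le C(1+a/j)\big(z_j+\min\{r_jz_j,\ r_j^{1-b}\}\big).
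\]
If $r_j^{1-b}\le\xi$, the minimum is at most $z_j$. The other indices satisfy $r_j<\xi^{-1/(b-1)}$. Since $r_{j+1}\ge r_j^2$, the product of these $r_j$ is at most $\xi^{-2/(b-1)}\le\xi^{-\eps/3}$. Thus
\[
z_J\le C^J\,\xi^{1-\eps/3}\,(1+a)\prod_{j=1}^J(1+a/j).
\]
Let $\eta=(\eps/3)\ln2$, so that $e^{\eta a}=\xi^{-\eps/3}$. Then $1+a\le e^{\eta a}/\eta$, and
\[
\prod_{j=1}^J(1+a/j)\le\frac{(J+a)^J}{J!}\le\eta^{-J}e^{\eta(J+a)}.
\]
Finally, \eqref{eq:size}, \eqref{eq:kj} and $r_J^{1-b}\le\xi$ give $\E|H_{J+1}|\le C2^JMz_J$. Altogether,
\begin{equation}\label{eq:HJ}
\E|H_{J+1}|\le\Lambda^JM\xi^{1-\eps},
\end{equation}
where $\Lambda$ depends on $\eps$ but not on $K$, $J$ or $\rho$.

\emph{Total cost.} Choose $K$ to be a multiple of $4$ with $K^\eps\ge\Lambda$. Let $I_J$ be the set of integers in $(K^J/4,K^J/2]$. For $\ell\in I_J$ we may take $\rho=2^\ell$ in~\eqref{eq:HJ}, and $\Lambda^J\le K^{\eps J}\le4\ell^\eps$. Together with~\eqref{eq:kj}, this gives
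\[
\E|H_{J+1}|\le4M\min\{1,\ell^\eps\theta(2^\ell)^{1-\eps}\}+MK^Jr_J^{-(1-\eps)/2}.
\]
Phase $J+1$ and its return step have expected cost at most $CbK^{J+1}\E|H_{J+1}|$. Averaging over the $K^J/4$ elements of $I_J$, this is at most
\[
CbKM\Big(\sum_{\ell\in I_J}\min\{1,\ell^\eps\theta(2^\ell)^{1-\eps}\}+K^{2J}r_J^{-(1-\eps)/2}\Big).
\]
The sets $I_J$ are disjoint and the last term is summable in $J$. Selecting $H_1$, phase $1$ and return step $1$ have expected cost at most $CbKM$. Each attendance takes two surfacings, and~\eqref{eq:main} follows.
\end{proof}

\begin{corollary}\label{cor:upper}
Algorithm~\ref{alg} satisfies $\E N_S(\infty)\le C_\eps N\log(2D)$ on every connected graph. Suppose also that, for some $c,\delta>0$, every ball of radius $r$, $1\le r\le D$, contains at least $cr(\log2r)^{1+\delta}$ agents. If $\eps<\delta/(2+\delta)$, then $\E N_S(\infty)=O(N)$, with a constant depending only on $c$, $\delta$ and $\eps$.
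\end{corollary}
\begin{proof}
The terms of~\eqref{eq:main} are at most $1$ and vanish for $2^\ell\ge D$. Agents at pairwise distances greater than $2^\ell$ have disjoint balls of radius $2^{\ell-1}$. The growth condition thus gives $\theta(2^\ell)\le2/(c\ell^{1+\delta})$, and the series converges because $(1+\delta)(1-\eps)-\eps>1$.
\end{proof}

In particular, the single choice $\eps=1/2$ gives cost $O(N)$ on every family whose balls contain $\Omega(r^{\gamma})$ agents for some $\gamma>1$, such as square grids and expanders.

\subsection{Guaranteeing a dwell time}

Algorithm~\ref{alg} has no Zeno executions, but the gaps between its surfacings have no uniform lower bound. Any upper bound on $N$ removes this drawback.

\begin{corollary}\label{cor:dwell}
If the agents know a number $\bar N\ge N$, then for fixed $\eps$ the bound~\eqref{eq:main} can be attained with surfacings only at integer times and with exact average consensus by a time polynomial in $\bar N$.
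\end{corollary}
\begin{proof}
Every hosted graph that we use has at most $\bar N^2$ vertices, so pooling needs polynomially many slots. In Appendix~\ref{app:cluster}, stop at the first level with $R_j\ge\bar N^2$ and make each component of $\Gamma_j$ a final cluster. The rounds allotted to that level suffice, and $Y_j=0$, so the estimates there remain valid.

In Algorithm~\ref{alg}, stop after the first phase with $r_j\ge\bar N^2$. The agents of $H_{j+1}$ then attend consecutive slots, each until one slot after it has heard from all of $H_{j+1}$. This costs $O(N^2)$, and by~\eqref{eq:kj} it is needed with probability at most $M/\bar N^2$. The halving step of Appendix~\ref{app:cluster} now occupies $O(\log\bar N)$ windows. Hence there are only polynomially many slots, and we may space them equally and move afterwards.
\end{proof}

Information is exchanged only between neighbors attending the same slot, and every agent learns the whole labeled graph. This version is therefore also an algorithm for the sleeping model with unbounded messages and known $\bar N$. There it solves every computable graph problem with expected node-averaged awake complexity $O(\log2D)$, and $O(1)$ under the growth condition of Corollary~\ref{cor:upper}.

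\section{Lower Bound}

We now show that long, narrow parts of a network force a logarithmic cost.

\begin{definition}
A \emph{tube} of length $n$ is an induced subgraph of $\GG$ that is the Cartesian product of an $n$-vertex path with some graph $F$. The copies of $F$ are its \emph{slices}, and only the first and last slices may have neighbors outside the tube.
\end{definition}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\GG$ contain disjoint tubes of lengths $n_1,\dots,n_p$. Then there is $x(0)\in\{0,1\}^N$ such that every admissible algorithm, even one designed for $\GG$, satisfies
\[
\E N_S(\tau)\ge c\Big(N+\sum_{i=1}^pn_i\log n_i\Big)
\]
for every finite random time $\tau$ at which $\max_ix_i(\tau)-\min_ix_i(\tau)<1$ almost surely.
\end{theorem}

\begin{proof}
At time $\tau$ there is a value $\beta\in\{0,1\}$ held by no agent. Until its first surfacing, an agent behaves as it would if all initial states equaled its own, so it rests. Splitting the initial values evenly gives $N_S(\tau)\ge\lfloor N/2\rfloor$. Tubes shorter than a large constant $n_0$ contribute $O(N)$ to the sum. It therefore suffices to assume that all $n_i\ge n_0$ and to find an initial state forcing $\Omega(\sum n_i\log n_i)$ surfacings. Give the value $1$ to the last $\lfloor n_i/2\rfloor$ slices of each tube and $0$ to all other agents.

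Consider a \emph{block} of interior slices $s-r,\dots,s+r$ within one half of a tube. A \emph{chain} is a walk $v_0,v_1,\dots,v_m$ with only $v_0$ outside the block, together with surfacing times $t_1<\dots<t_m$ of $v_1,\dots,v_m$. It \emph{reaches} $v_m$ at time $t_m$. Let $T_r(s)\in[0,\infty]$ be the first time at which a chain reaches slice $s$. It is nondecreasing in $r$, and when finite it is a surfacing time of an agent in that slice.

An agent of the block is first reached at its first surfacing at which it has a neighbor outside the block or a neighbor reached strictly earlier. Before that, it reads only records written by unreached agents of the block. The time of that surfacing was also chosen from such records and its own initial data. By induction over the surfacings in chronological order, the times at which agents are first reached, and their motion until then, depend only on the seeds and initial states in the block. It follows that:
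\begin{itemize}
\item[(i)] the agents of slice $s$ rest until $T_r(s)$, by comparison with the run in which all initial states are equal;
\item[(ii)] for disjoint blocks of radius $r$ in the same half of a tube, the variables $T_r(s)$ are independent and identically distributed.
\end{itemize}

Suppose that the block of radius $22r$ around $s$ is defined. It contains the disjoint blocks of radius $r$ around $s+3rh$, $-7\le h\le7$. Call $(s,r)$ \emph{good} if
\[
T_r(s)\le\max_{1\le h\le7}T_r(s+3rh)\quad\text{and}\quad T_r(s)\le\max_{1\le h\le7}T_r(s-3rh).
\]
By (ii), each inequality fails with probability at most $1/8$. A chain reaching $s$ from outside the large block has visited all seven of these slices on one side at strictly earlier times. Each such visit ends a chain for the corresponding small block. Hence, if $(s,r)$ is good and $T_{22r}(s)<\infty$, then $T_r(s)<T_{22r}(s)$.

In each half of tube $i$ take the middle $\lfloor n_i/4\rfloor$ slices. Pair each with the radii $r=22^k$, $0\le k<m_i$, where $m_i=\lfloor\log_{22}(n_i/10)\rfloor$. For large $n_0$ all the required blocks are defined. Each of the two initial values has $P=\sum_i\lfloor n_i/4\rfloor m_i$ pairs, and the expected total number of pairs that are not good is at most $2P/4$.

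If a chosen slice $s$ has initial value $\beta$, its agents have moved by time $\tau$, so $T_{22^{m_i}}(s)\le\tau$ by (i). Its good pairs then give distinct surfacing times $T_r(s)\le\tau$ within that slice. Thus $N_S(\tau)$ is at least $P$ minus the total number of pairs that are not good, and $\E N_S(\tau)\ge P/2$.
\end{proof}

\begin{corollary}\label{cor:tight}
Measure cost by $\E N_S(\infty)$ from the worst initial state.
\begin{itemize}
\item[(a)] For all $N>D\ge2$, the optimal worst-case cost of admissible consensus over graphs with $N$ agents and diameter $D$ is $\Theta(N\log D)$.
\item[(b)] Let $g\ge1$ be nondecreasing with $g(r)=o(\log r)$. There is a sequence of tori, with all balls of radius $r\le D$ containing $\Omega(rg(r))$ agents, on which the optimal cost divided by $N$ tends to infinity.
\end{itemize}
\end{corollary}
\begin{proof}
(a) The upper bound is Corollary~\ref{cor:upper}. For the lower bound, take a path with $D$ edges. Attach the remaining agents to a middle vertex as paths of $\lfloor D/2\rfloor$ agents, with at most one shorter path. This tree has diameter $D$, and at least $N/2$ of its agents lie in disjoint tubes of length at least $\lfloor D/2\rfloor$.

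(b) Take the product of cycles of lengths $n$ and $w=2+\lceil g(n)\rceil$, with $n$ large. A ball of radius $r\le D$ contains $\Omega(r\min\{r,w\})=\Omega(rg(r))$ agents. There is a tube of length $n-1$, so the cost is $\Omega(n\log n)=\Omega(N(\log n)/w)$.
\end{proof}

\section{Conclusion}

With a common clock, private randomness and unrestricted records, the worst-case expected number of surfacings needed for consensus is $\Theta(N\log D)$. It drops to $\Theta(N)$ when balls grow like $r(\log r)^{1+\delta}$ or faster, and the exponent cannot be taken below one. These results concern the total for the team, and agents that stay in the backbone may surface much more often than the average. It remains open whether the same totals can be reached with short records or under disturbances, and whether $\eps$ can be removed from~\eqref{eq:main}.

\appendix

\section{Proof of Proposition~\ref{prop:cluster}}\label{app:cluster}

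We first show that a partition cutting few sampled edges cuts few edges overall.

\begin{lemma}\label{lem:sample}
Sample each edge of a multigraph with $n$ nodes and $m$ edges independently with probability $q>0$. Choose a partition of the nodes into connected sets, in any way that may depend on the sample. Let $X$ and $X^*$ count the edges and the sampled edges between different sets. For $0<\lambda\le1$,
\[
\E X\le\frac2q\big(\E X^*+n\ln(1/\lambda)+\lambda m\big).
\]
\end{lemma}
\begin{proof}
Such a partition is determined by a forest with at most $n$ edges, so there are at most $\lambda^{-n}(1+\lambda)^m$ of them. For a fixed partition,
\[
\E e^{qX/2-X^*}=e^{qX/2}(1-q+q/e)^X\le1 .
\]
For the chosen partition this expectation is thus at most $\lambda^{-n}e^{\lambda m}$. Apply Jensen's inequality.
\end{proof}

Let $m=|H|$. We prove the following halving step.

\begin{lemma}\label{lem:halve}
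Given a clustering of $H$ with $k$ crossing edges and an integer $w\ge1$, one can compute, at expected cost at most $C(m+kw)$, a clustering with at most $(k+2m/w)/8$ crossing edges in expectation.
\end{lemma}

To deduce the proposition, start from singletons and apply the lemma with $w=2^i$ for $i=0,\dots,\ell-1$. By induction the expected number of crossing edges before step $i$ is at most $2^{-i}m$, so each step has expected cost at most $Cm$.

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
\emph{Pieces.} Each cluster divides itself into pieces as follows. In the subgraph induced by its unassigned vertices, grow balls $B(0),B(1),\dots$ around some vertex. Let $\mathrm{vol}(i)$ be the sum of the $H$-degrees in $B(i)$. Stop at the first $\rho$ for which at most $\mathrm{vol}(\rho)/w$ edges lead from $B(\rho)$ to other unassigned vertices of the cluster. Make $B(\rho)$ a piece, with its breadth-first tree, and repeat. The number $\mu$ of edges between different pieces satisfies $\mu\le k+2m/w$. If $\mu=0$ the pieces already form the required clustering, so assume $\mu\ge1$.

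For $i<\rho$ we have $\mathrm{vol}(i+1)\ge(1+1/w)\mathrm{vol}(i)$. Hence, for every integer $t\ge1$, at most $2^{-t}\mathrm{vol}(\rho)$ vertices of the piece have depth at most $\rho-tw$. A path to the root contains at most $tw$ other vertices.

For a set $U$ of edges between pieces, a \emph{round on $U$} has three steps. Each piece pools along the paths from its ends of edges of $U$ to its root; these ends attend a common slot; and the pieces pool again along the same paths. This exchanges information across every edge of $U$. By the preceding paragraph, for every integer $t\ge1$ its cost is at most
\begin{equation}\label{eq:round}
C\big(|U|\,tw+2^{-t}m\big).
\end{equation}

\emph{Levels.} Let $R_0$ be a large absolute integer and $R_{j+1}=R_j^3$. Put $p_0=1$, $p_j=R_j^{-5}$ for $j\ge1$, and $q_j=p_{j+1}/p_j\ge R_j^{-15}$. Let $\Gamma_0$ be the multigraph of pieces and the edges between them. Here and at all later levels, isolated nodes are removed and become final clusters.

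At level $j$, each node $v$ of $\Gamma_j$ draws an independent exponential variable $\delta_v$ with mean $\sqrt{R_j}$. Each node $a$ joins the center $v$ that maximizes
\[
f_v(a)=\min\{\delta_v,R_j\}-\mathrm{dist}_{\Gamma_j}(v,a),
\]
with ties broken by the labels of the centers. The nodes joining $v$ form a \emph{cell}. If $a$ joins $v$, so does every node on a shortest path between them. Thus cells are connected and have radius at most $R_j$.

A cell is \emph{open} if its center has $\delta_v\ge R_j$. All other cells become final clusters. Let $\Gamma_j'$ be the multigraph of open cells and the edges of $\Gamma_j$ between different open cells. Obtain $\Gamma_{j+1}$ by keeping each edge of $\Gamma_j'$ independently with probability $q_j$. Then $\E|\Gamma_j|\le p_j\mu$, so the process ends almost surely. The final clusters are connected in $H$.

\emph{Crossing edges.} Fix an edge $aa'$ of $\Gamma_j$. Suppose that $a$ lies in a non-open cell with center $v$ and $a'$ lies in another cell. The center $v'$ of that other cell satisfies $f_{v'}(a)\ge f_v(a)-2$. Hence
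\[
s_v\le\delta_v\le s_v+2,\quad\delta_v<R_j,\quad\text{where }s_v=\mathrm{dist}_{\Gamma_j}(v,a)+\max_{v'\ne v}f_{v'}(a).
\]
Condition on the variables other than $\delta_v$. If $s_v\ge R_j$, this event is impossible. Otherwise, by memorylessness, its probability is at most $2R_j^{-1/2}\Pr(\delta_v>s_v)$, and $\delta_v>s_v$ implies that $a$ joins $v$. Sum over $v$ and over the two ends. The edge joins different cells, not both open, with probability at most $4R_j^{-1/2}$.

Let $Y_j$ count the edges of $\Gamma_j$ between different final clusters. Since $\Gamma_j$ has at most $2|\Gamma_j|$ nodes, the expected number of open cells is at most $2e^{-\sqrt{R_j}}p_j\mu$. The final clusters partition $\Gamma_j'$ into connected sets. Lemma~\ref{lem:sample}, conditionally on $\Gamma_j'$ and with $\lambda=e^{-\sqrt{R_j}}$, gives
\[
\E Y_j\le4R_j^{-1/2}p_j\mu+\frac2{q_j}\Big(\E Y_{j+1}+3\sqrt{R_j}\,e^{-\sqrt{R_j}}p_j\mu\Big).
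\]
For $y_j=\E Y_j/(p_j\mu)$ and large $R_0$, this implies $y_j\le5R_j^{-1/2}+2y_{j+1}$. Also $Y_{j+1}\le\mu$, and $Y_{j+1}=0$ unless level $j$ has an open cell. Hence $y_{j+1}\le2\mu R_j^{15}e^{-\sqrt{R_j}}$, so $2^jy_j\to0$. For large $R_0$ we conclude that
\[
\E Y_0\le5\mu\sum_{j\ge0}2^jR_j^{-1/2}\le\mu/8 .
\]

\emph{Schedule and cost.} First all vertices attend one slot and each piece pools, at cost $O(m)$. Each node of $\Gamma_j$ is represented by one piece, which knows the node's vertices and incident edges. A cell inherits the representative of its center. Each edge of $\Gamma_j$ has a \emph{route}, a walk of at most $R_j$ edges in $\Gamma_0$ between the representatives of its ends, known to both. At level $0$ the route is the edge itself. At level $j+1$ it concatenates at most $2R_j+1\le R_j^2$ routes of level $j$, following shortest paths to the two centers. If $U_j$ is the set of edges on the routes of level $j$, then $U_{j+1}\subseteq U_j$ and $\E|U_j|\le R_jp_j\mu$.

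The representatives draw the random variables of their nodes and edges. Each decision at level $j$ depends only on data within $O(R_j)$ steps in $\Gamma_j$, hence within $O(R_j^2)$ steps along $U_j$. The window of level $j$ consists of $CR_j^2$ rounds on $U_j$, then the window of level $j+1$, then $CR_j^2$ more rounds on $U_j$. The first rounds bring the contents of each cell to its representative and tell each participant whether it is needed for $U_{j+1}$. Those not needed skip the inner window. The last rounds tell all representatives of level $j$ their final clusters. After level $0$, each piece pools once more.

By~\eqref{eq:round} with $t=R_j$, the expected cost is at most
\[
Cm+C\sum_{j\ge0}R_j^2\big(R_j^2p_j\mu w+2^{-R_j}m\big)\le C(m+\mu w)\le C(m+kw).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

We need the following property of the ball-growing spanner of~\cite{awerbuch,ps}.

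\begin{lemma}\label{lem:spanner}
For $A\ge2$, every multigraph on $n$ nodes has a subgraph with at most $An$ edges, its \emph{spanner}, with the following property. For every integer $t\ge1$, one can declare at most $A^{-t}n$ spanner edges \emph{free} so that the ends of each original edge are joined in the spanner by a walk with at most $4t$ non-free edges.
\end{lemma}
\begin{proof}
Grow balls around a node of the remaining multigraph. Let $n_i$ be the number of nodes in $B(i)$, and stop at the first $\rho$ with $n_{\rho+1}\le An_\rho$. Add a breadth-first tree of $B(\rho+1)$ to the spanner, delete $B(\rho)$, and repeat. This adds at most $An$ edges.

Declare free the tree edges inside each $B(\rho-t)$, which is empty if $t>\rho$. For each ball there are at most $A^{-t}n_\rho$ of them. When the first end of an original edge is deleted, both ends lie in the current tree. Each reaches its root using at most $t+1\le2t$ non-free edges.
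\end{proof}

Each agent $v$ draws a uniform rank in $[0,1]$. Its \emph{hub} $h(v)$ is the agent of least rank among $v$ and its neighbors. An edge has \emph{class} $d\in\{1,2,4,\dots\}$ if the smaller degree of its ends lies in $[d,2d)$. There are at most $2dN$ edges of class $d$.

Let $\Gamma^d$ be the multigraph whose nodes are the hubs of agents of degree at least $d$, with an edge $h(v)h(v')$ for each edge $vv'$ of class $d$ with $h(v)\ne h(v')$. Let $n_d$ be its number of nodes. Count separately the agents of rank at most $s=\ln(2d)/d$, and the agents of degree at least $d$ whose hub has larger rank. This gives
\[
\E n_d\le Ns+N(1-s)^d\le CN\log(2d)/d .
\]

We make two passes over each $\Gamma^d$. Initially all its edges are \emph{unsettled}. A pass with rate $q$ samples each unsettled edge independently with probability $q$. It replaces each sampled edge $h(v)h(v')$ by a path of three edges through two new vertices, hosted by $v$ and $v'$. It then applies Proposition~\ref{prop:cluster} with $\ell=2\log d$ to the union of these paths, and each cluster pools.

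The hubs in a cluster form a \emph{group}, and each hub without sampled edges is a group by itself. Groups are connected by sampled edges. Each group computes a spanner, with $A=2$, of all unsettled edges between its members, and these edges become settled. All classes run in the same windows. Before and after each pass, all agents attend a constant number of common slots, in which hubs and ends of edges exchange what they know about all classes at once.

A sampled edge between different groups has a crossing edge on its own path. The expected number of such edges is thus at most $3\cdot2dN/d^2$. By Lemma~\ref{lem:sample} with $\lambda=d^{-2}$, the expected number of edges left unsettled by a pass is at most
\[
\frac{CN\log^2(2d)}{qd}.
\]
In the first pass take $q=d^{-5/4}$. In expectation it samples at most $2Nd^{-1/4}$ edges and leaves at most $CNd^{1/4}\log^2(2d)$. In the second take $q=d^{-1/2}$. In expectation it samples at most $CNd^{-1/4}\log^2(2d)$ edges and leaves at most $CNd^{-1/2}\log^2(2d)$. As $d$ ranges over powers of two, the total expected cost is at most
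\[
CN+CN\sum_dd^{-1/4}\log^3(2d)\le CN .
\]

Let $H_1$ consist of the edges $vh(v)$ for $v\ne h(v)$, together with the edges of $\GG$ that correspond to spanner edges or to edges still unsettled. There are at most $4n_d$ spanner edges of class $d$, and $\sum_d\E n_d\le CN$. Hence $\E|H_1|\le CN$.

Each spanner edge gives a walk of at most three edges in $H_1$. For a given $t$, declare these free if the spanner edge is free. This makes at most $6\cdot2^{-t}\sum_dn_d$ edges free, and the ends of every edge of $\GG$ are joined in $H_1$ by a walk with at most $12t+2$ non-free edges. Thus $H_1$ is connected and spanning. Replacing each edge of a connected subgraph of $\GG$ by its walk proves~\eqref{eq:sparse}.\qed

\section{Proof of Proposition~\ref{prop:backbone}}\label{app:backbone}

Within a cluster, measure distances in the subgraph of $H$ that it induces. Each cluster builds a \emph{net}. It starts with its ports and repeatedly adds a vertex at distance greater than $r$ from those already chosen. At the end, each vertex $v$ has a nearest net point $\pi(v)$ within distance $r$.

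Call two net points of a cluster \emph{linked} if their distance is at most $3r$. The graph of links is connected, since adjacent vertices have equal or linked net points. Take its spanner from Lemma~\ref{lem:spanner}, and realize each spanner edge by a path of length at most $3r$ in the cluster. Let $H'$ be the union of these paths and the crossing edges. It is connected.

\emph{Size.} Let $s$ be the total number of net points. Let $X$ consist of one port and all net points that are not ports. A path leaving a cluster passes through one of its ports, so the points of $X$ are at pairwise distances greater than $r$ in $H$. If $|X|\ge2$, walking around any tree in $H$ that contains $X$ shows that the tree has at least $r|X|/2$ edges. A spanning tree gives $|X|\le2N/r$, and hence $r|X|\le2\St_H(2N/r)$. If $|X|=1$, all net points are ports. In both cases
\begin{equation}\label{eq:net}
rs\le2kr+2\St_H(2N/r)\le2(kr+N).
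\end{equation}
Since $|H'|\le k+3rAs$, this proves~\eqref{eq:size}.

\emph{Connecting small sets.} Fix $t$, and declare free all edges on the paths that realize free spanner edges. By~\eqref{eq:net}, at most $3rA^{-t}s\le6A^{-t}(N+kr)$ edges are free. Linked net points are joined in $H'$ using at most $12rt$ non-free edges.

Let $Z$ be a set of at most $y$ vertices of $H'$, and let $F$ be a smallest tree in $H$ containing $Z$. It has $f\le\St_H(y)$ edges, of which $\kappa\le\min\{f,k\}$ are crossing, and its leaves lie in $Z$. Cut $F$ at the vertices of $Z$, at its branch points, and at the ends of its crossing edges. Then cut further so that no part is longer than $r$. This yields at most $f/r+2y+2\kappa$ paths. Each is either a crossing edge, which belongs to $H'$ and whose ends are net points, or a path inside one cluster. In the second case, its ends $v,v'$ have equal or linked net points $\pi(v),\pi(v')$.

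Finally, each $v\in Z$ is joined to some net point by a path of $H'$ of length at most $2r$ inside its cluster. That net point is equal or linked to $\pi(v)$. Combining these connections gives a connected subgraph of $H'$ that contains $Z$ and has at most $Crt(f/r+y+\kappa)$ non-free edges. Adding the number of free edges proves~\eqref{eq:quality}.\qed

\end{document}
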